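# An approximation scheme for the single-source network design problem with relays on minor-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relays restore the range of a signal or a vehicle, and their locations have to be chosen together with the links of the network. We study the single-source network design problem with relays, which is known to have an optimal design that is a tree. We give a deterministic $(1+\varepsilon)$-approximation algorithm for undirected networks that exclude a fixed minor, a class that contains all planar networks. Edge and relay costs are arbitrary nonnegative numbers, and the reach limit is respected exactly. For $n$ nodes, integer lengths and integer reach $d_{max}$, the running time is $2^{(\log(nd_{max})/\varepsilon)^{O(1)}}$ times a polynomial in the input size. For fixed $\varepsilon$, this is quasi-polynomial whenever $d_{max}$ is quasi-polynomial in $n$. With two sources, or with one origin-destination pair in a directed network, the problem is APX-hard already on planar networks with polynomially bounded lengths.

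*Keywords:* Relay; Regenerator location; Network design; Approximation scheme; Excluded minors

## 1. Introduction

An optical signal has to be regenerated before it degrades, an electric vehicle has to recharge before its battery is empty, and a truck driver has to be relieved at the end of a shift. In each case a commodity can travel only a limited distance, its reach, between visits to facilities called relays. Good relay sites depend on which links are built, and good links depend on where the relays are.

The network design problem with relays (NDR) of Cabral et al. (2007) takes both decisions at once. It asks for a cheapest set of edges and relays that gives every origin-destination (OD) pair a route respecting the reach. An edge is paid for once, and a route may repeat edges in order to visit a relay. In the single-source problem (NDR-S) all pairs have the same origin. In the directed problem (DNDR) the links are arcs.

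Work on these problems has concentrated on heuristics (Cabral et al., 2007; Konak, 2012) and integer programming (Li et al., 2012; Leitner et al., 2019). Yıldız et al. (2018) prove that NDR-S has an optimal design that is a tree, and they exploit this in a branch-and-price-and-cut algorithm that performs well on the standard grid instances. Their work raises the question of whether the tree property makes the single-source problem provably easier than the general one.

Some restriction on the network is needed for near-optimal guarantees. When relays are prohibitively expensive, NDR-S is the length-constrained Steiner tree problem, which on general graphs inherits the polylogarithmic inapproximability shown by Halperin and Krauthgamer (2003). On planar graphs with $k$ terminals, Hershkowitz and Huang (2025) approximate this special case within $O(\log^{1+\varepsilon}k)$ while exceeding the length bound by a factor $1+\varepsilon$. Chekuri and Jain (2026) and Hershkowitz et al. (2026) obtain polylogarithmic ratios for directed and multicommodity versions, also with a relaxed length bound. These algorithms run in polynomial time but do not place relays. Among problems with node costs, Demaine et al. (2014) give a constant ratio for node-weighted Steiner trees on minor-free graphs. Weighted distance domination on planar graphs, where facilities need not reach one another, has a quasi-polynomial scheme (Pilipczuk et al., 2020) and a polynomial constant-factor algorithm (Browne and Chang, 2026).

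In this study we give an approximation scheme for NDR-S itself, with arbitrary edge and relay costs and no violation of the reach (Theorem 1). It applies to every class of undirected networks that excludes a fixed minor. Lengths must be integers, and the time is quasi-polynomial when the reach is quasi-polynomially bounded. We also show that NDR with two sources and DNDR with one OD pair are APX-hard on planar networks (Theorem 2). Thus the scheme extends to neither problem unless NP has quasi-polynomial algorithms.

The algorithm splits the terminals recursively and records how the two sides interact at a few portals, in the manner of Arora (1998). Following Friggstad and Mousavi (2023), we charge both sides for a separator made of cheap paths. As in Hershkowitz and Huang (2025) and Hershkowitz et al. (2026), these paths are supported by shortcuts. Our shortcuts are chosen by a doubling argument that loses no reach at all.

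Relays create a further difficulty. The optimal design may have many relays close to the separator, and each is useful only if it is itself reached through other relays. Cheap shortcuts cannot replace all of them. We therefore let the separator follow a chain of relays of its own, to which nearby relays of the optimum can attach. We bound the cost of duplicating those relays by sampling, a device used for separators by Adamaszek and Wiese (2013) and Pilipczuk et al. (2020). The same sampling takes us from planar to minor-free networks.

## 2. Definitions and notation

The network $G=(V,E)$ has $n\ge2$ nodes. Each edge has an integer length $l_e\ge0$ and a rational cost $c_e\ge0$, and each node has a rational relay cost $h_i\ge0$. We are given a source $s$, a terminal set $D_0$ and a positive integer $d_{max}$. A *path-segment* is a simple path of length at most $d_{max}$.

A *design* $Y=\langle R,T\rangle$ consists of relays $R\subseteq V$ and edges $T\subseteq E$, and its cost is $h(R)+c(T)$. It is a *solution* if every terminal can be reached from $s$ by a sequence of path-segments in $T$, all but the last of which end at a relay. We assume that a solution exists. In Sections 3 and 4, $G$ excludes a fixed minor $H$, and hidden constants may depend on $H$.

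We replace each $l_e$ by $nl_e+1$ and the reach by $\Delta=nd_{max}+n-1$. This does not change the path-segments. After deleting edges longer than $\Delta$, we have $1\le l_e\le\Delta$. Let $\Lambda$ be the least integer with $2^\Lambda>n\Delta$, so that $\Lambda=O(\log(nd_{max}))$.

We will use sets $B\subseteq V$ of *portals* with *offsets* $a:B\to\{0,\dots,\Delta\}$. A portal $v$ stands for a relay within distance $a(v)$ of $v$. It is *strong* if $a(v)\le\Delta/2$. Given $Y$ and $a$, the *level* of a node $x$ is

$$\lambda(x)=\min\Big\{\min_{r\in R}d_T(r,x),\ \min_{v\in B}\big(a(v)+d_T(v,x)\big)\Big\},\tag{1}$$

where $d_T$ is the distance in $T$ with respect to lengths. We set $\lambda(x)=\infty$ if (1) exceeds $\Delta$. An edge $ux\in T$ is *tight for* $x$ if $\lambda(u)+l_{ux}=\lambda(x)<\infty$. Every node of finite level is a relay, is a portal whose offset equals its level, or has a tight edge.

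The *core* of $Y$ consists of the nodes of level at most $\Delta/2$ and the edges $uv\in T$ with $\lambda(u)+l_{uv}+\lambda(v)\le\Delta$. Both ends of a core edge are core nodes. The following facts are immediate from (1).

- **(C1)** A walk in $T$ from $u$ to $v$ of length $\ell$ lies in the core if $\lambda(u)+\ell+\lambda(v)\le\Delta$. In particular, a core node is joined in the core to the relay or strong portal that attains its level.
- **(C2)** Adding edges or relays can only lower levels and enlarge the core.

A design is *anchored* if every component of its core contains a strong portal. By (C1), it is enough that every relay be joined in the core to a strong portal. By (C2), a union of anchored designs is anchored.

## 3. Decomposing NDR-S

In this section we define the subproblems of the recursion, extend the tree property to them, and show how their designs are combined and divided.

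### 3.1. Properties of NDR-S solutions

A *subproblem* $I=(D,a,Q,\mathcal P)$ consists of terminals $D$, offsets $a$ on a portal set $B$, a set $Q\subseteq B$ of *requested* portals, and a partition $\mathcal P$ of the strong portals. A design is *feasible* for $I$ if:

- **(F1)** every terminal has finite level;
- **(F2)** every $v\in Q$ is a relay or has an edge $uv\in T$ with $\lambda(u)+l_{uv}\le a(v)$;
- **(F3)** the design is anchored, and each class of $\mathcal P$ lies in one component of the core.

The design may use any part of $G$. We write $\mathrm{opt}(I)$ for the least cost of a feasible design. The subproblem $I_0$ has terminals $D_0$, the single portal $s$ with offset $0$, and $Q=\emptyset$.

**Lemma 1.** *Every feasible design for $I_0$ is a solution of NDR-S, and every solution contains a feasible design for $I_0$.*

**Proof.** Consider a feasible design. For $x$ of finite level, let $p(x)$ be a nearest node of $R\cup\{s\}$ in $T$. Every core edge $uv$ satisfies $d_T(p(u),p(v))\le\Delta$, so a core path from $s$ to a relay gives a route to that relay. By (F1), each terminal is within distance $\Delta$ of $R\cup\{s\}$.

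Conversely, delete from a solution the relays that have no route from $s$. The terminals have finite level. By (C1), the routes to the remaining relays lie in the core. □

The next lemma extends Theorem 1 of Yıldız et al. (2018) to subproblems. Its proof uses the Voronoi construction of Mehlhorn (1988). Call a design *normal* if its edges form a forest and all their ends have finite level.

**Lemma 2.** *Every feasible design for $I$ contains a normal feasible design.*

**Proof.** For each node that has a tight edge, keep one such edge as its parent edge. Levels strictly decrease toward parents, so these edges form a forest. With the same relays, this forest preserves all levels.

It also preserves (F2), because a requested portal $v$ that is not a relay has a tight edge. This is clear if $\lambda(v)<a(v)$. If $\lambda(v)=a(v)$, the edge in (F2) is tight.

The parent edge of a core node is a core edge. Hence the core nodes of each tree are connected by core edges of that tree. Now add the other core edges one at a time, skipping those that close a cycle. The same property is maintained, and at the end both ends of every original core edge lie in one tree. The node sets of the core components are therefore unchanged. □

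### 3.2. Splitting a subproblem

A *split* of $I$ is a pair of subproblems $I_i=(D_i,a',Q_i,\mathcal P_i)$, $i=1,2$, with a common portal set $B'\supseteq B$, such that:

1. $D_1,D_2$ partition $D$, and $a'\le a$ on $B$;
2. $Q_1,Q_2$ partition $Q'=Q\cup(B'\setminus B)\cup\{v\in B:a'(v)<a(v)\}$;
3. in the finest common coarsening of $\mathcal P_1$ and $\mathcal P_2$, every class contains a strong portal of $I$, and every class of $\mathcal P$ is contained in one class.

**Lemma 3.** *If $Y_1$ and $Y_2$ are feasible for the two subproblems of a split of $I$, then $Y_1\cup Y_2$ is feasible for $I$.*

**Proof.** Let $\lambda$ be the level in $Y_1\cup Y_2$ with offsets $a$, and let $\lambda_i$ be the level in $Y_i$ with offsets $a'$. We prove $\lambda(x)\le\lambda_i(x)$ by induction on the finite value $t=\lambda_i(x)$, for both $i$ together.

The claim is clear if $x$ is a relay of $Y_i$, and it follows by induction if $x$ has a tight edge in $Y_i$. Otherwise $a'(x)=t$. If $x\notin Q'$, then $a(x)=t$ and we are done. If $x\in Q_j$, then $x$ is a relay of $Y_j$ or has an edge $ux$ in $Y_j$ with $\lambda_j(u)+l_{ux}\le t$. In the latter case induction applies to $u$.

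Conditions (F1) and (F2) follow. Moreover, the core of the union contains the cores of $Y_1$ and $Y_2$. Each relay is thus joined in it to a portal that is strong for $a'$, and condition 3 gives (F3). □

For the converse, fix a feasible design $Y=\langle R,T\rangle$ for $I$ with levels $\lambda$. Fix a set $B'\supseteq B$ of nodes of finite level, and put $a'=\lambda$ on $B'$. A *shield* for $X\subseteq V$ is a design that, with offsets $a'$, is anchored and gives each $x\in X$ level at most $\lambda(x)$. The empty design shields $B'$ and all nodes of infinite level. A union of shields is a shield for the union of their sets.

**Lemma 4.** *Let $V_1,V_2$ partition $V$. Suppose that $X$ contains an end of every edge of $T$ between $V_1$ and $V_2$, and that $Z$ is a shield for $X$. Let $Y_i$ consist of the relays of $Y$ in $V_i$ and the edges of $T$ with an end in $V_i\setminus X$, and add to $Y_1$ the edges of $T$ with both ends in $X$. Then $Y_1,Y_2$ partition $Y$, and there is a split with offsets $a'$ and $D_i=D\cap V_i$ such that $Y_i\cup Z$ is feasible for $I_i$.*

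**Proof.** The assumption on $X$ shows that $Y_1,Y_2$ partition $Y$ and that the edges of $Y_i$ have both ends in $V_i\cup X$. Let $\lambda_i$ be the level in $Y_i\cup Z$ with offsets $a'$. We claim that

$$\lambda_i(x)\le\lambda(x)\qquad\text{for }x\in V_i\cup X.\tag{2}$$

On $X$ this is the shield property. A node of $V_i\setminus X$ of finite level is a relay of $Y_i$, is a portal, or has a tight edge that belongs to $Y_i$. So (2) follows by induction on $\lambda$, and it gives (F1).

As in Lemma 2, each $v\in Q'$ is a relay of $Y$ or has a tight edge. Put $v$ in $Q_i$ for a side $Y_i$ that holds this relay or edge. Then (2) gives (F2).

Let $\mathcal P_i$ group the strong portals by the core components of $Y_i\cup Z$. We use two observations.

- A core path of $Y$ with no inner node in $X$ has all its edges in one $Y_i$. By (2), it lies in the core of $Y_i\cup Z$.
- A core node of $Y$ in $X$ is a core node of $Z$. It is therefore joined to the same strong portal in both new cores.

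Follow a core path of $Y$ from a relay of $Y_i$ until it first meets $X$ or a strong portal. The observations show that $Y_i\cup Z$ is anchored, so (F3) holds.

Finally, take a core path of $Y$ between two portals that are strong for $a'$, and cut it at its nodes in $X$. The observations place the two portals in one class of the common coarsening. Since $Y$ satisfies (F3) for $I$, condition 3 follows. □

## 4. Solving NDR-S

By Lemma 4, a split increases the cost by at most twice the cost of a shield. We need a balanced separator that has a cheap shield and can be guessed without knowing the optimal design.

### 4.1. Stretches

Fix $A\subseteq V$. Everything in this subsection takes place in $G-A$.

For all nodes $u,v$ and integers $0\le\ell\le n\Delta$, fix a cheapest simple $u$–$v$ path of length at most $\ell$, if one exists. We call it a *standard path*.

Next consider the digraph on the states $(x,t)$, $0\le t\le\Delta$. For each edge $xy$ it has arcs $(x,t)\to(y,t+l_{xy})$ of cost $c_{xy}$, and for each node it has arcs $(x,t)\to(x,0)$ of cost $h_x$. For all $u,r$ and $b\le\Delta/2$, fix a cheapest simple path from $(u,b)$ to $(r,0)$, if one exists. We call it a *standard route*. Its edges and relays form a design that costs no more than the route.

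A *stretch* is a set of nodes with integer *labels*, of one of two kinds.

- A *path stretch* is a subpath of a standard path. Its first node has a label in $\{0,\dots,n\Delta\}$, and the labels increase along it by the edge lengths.
- A *route stretch* is the node set of a final part of a standard route from $(u,b)$. The labels are the levels in the design of the whole route, with $u$ as the only portal and offset $b$. By (C1), the route lies in the core of this design, so the labels are at most $\Delta/2$.

There are $(n\Delta)^{O(1)}$ stretches, and shortest path computations list them in time polynomial in $\Delta$ and the input size.

Let $S$ be a set of nodes with integer starting values $0\le b(u)\le\Delta$. A *run* is a walk from some $u\in S$. Its label at any point is $b(u)$ plus the length travelled. Let $F_\gamma(x)$ be the least final label of a run to $x$ of cost at most $\gamma$. A finite value $F_\gamma(x)$ is attained by a standard path and is less than $2^\Lambda$.

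A run that is best at its last node may be beaten at its inner nodes by other runs with the same budget. The next lemma corrects this exactly, using few shortcuts.

**Lemma 5.** *If $F_\delta(v)<\infty$, there is a walk from $S$ to $v$ whose nodes are covered by at most $(\Lambda+1)^2$ path stretches such that:*

*(i) each node $x$ of each stretch has label at most $\min\{F_\delta(x),F_\delta(v)\}$;*

*(ii) each stretch, with its labels, is the final part of a run of cost at most $(\Lambda+2)\delta$.*

**Proof.** Put $\gamma_j=(\Lambda+2-j)\delta$ and $v_0=v$. Given $v_j$ with $j\le\Lambda$, let $P_j$ be a standard path attaining $F_\delta(v_j)$, and let $q(x)$ be its label at $x$. For $x$ on $P_j$ define

$$g_j=F_\delta(v_j)-F_{\gamma_j}(v_j),\qquad d(x)=q(x)-F_\delta(x),\qquad e(x)=q(x)-F_{\gamma_{j+1}}(x).$$

Extending a best run to $x$ of budget $\gamma_{j+1}$ along $P_j$ gives a run to $v_j$ of budget $\gamma_j$. Hence

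$$0\le d(x)\le e(x)\le g_j.$$

Call $x$ *bad* if $e(x)<2d(x)$. If $P_j$ has no bad node, retain all of $P_j$ and stop. Otherwise let $v_{j+1}$ be its last bad node, retain the nodes after $v_{j+1}$, and continue. In this case

$$g_{j+1}=e(v_{j+1})-d(v_{j+1})<g_j/2.$$

Since $g_0<2^\Lambda$ and a bad node requires $g_j\ge1$, the process stops with $j\le\Lambda$. The retained parts, in reverse order, form a walk from $S$ to $v$. Also $F_\delta(v_{j+1})\le q(v_{j+1})\le F_\delta(v_j)$, so all labels $q(x)$ are at most $F_\delta(v)$.

Now scan the retained part of $P_j$, keeping a number $\alpha$ that is initially $0$. Whenever the current node $x$ has $d(x)>\alpha$, begin a new stretch at $x$ and set $\alpha=e(x)$. Give each node $x$ the label $q(x)-\alpha$. We then always have $\alpha\ge d(x)$, which proves (i).

No retained node is bad, so each change sets $\alpha$ to at least $2$ and more than doubles it. As $\alpha<2^\Lambda$, there are at most $\Lambda$ stretches on $P_j$.

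A stretch with $\alpha=0$ is the final part of a prefix of $P_j$. Any other stretch begins at a node $x$ with label $F_{\gamma_{j+1}}(x)$. It is the final part of a run of cost at most $\gamma_{j+1}+\delta\le(\Lambda+2)\delta$. This proves (ii). □

### 4.2. Separators

The walks of Lemma 5 may cross each other arbitrarily, so we need separators made from an arbitrary family of paths. We use two known results. The *torso* of a bag in a tree decomposition is the graph induced on the bag, with its intersection with each neighbouring bag made a clique.

- **Grohe (2003).** For every $H$ there are $\sigma$ and $\mu$ such that every $H$-minor-free graph has a tree decomposition with the following property. From each torso one can delete at most $\mu$ nodes so that, in every minor of the remainder, each ball of radius $r$ induces a graph of treewidth at most $\sigma r$.
- **Fomin et al. (2011).** Let $H'$ be a graph that becomes planar when one node is deleted. Every connected $H'$-minor-free graph of treewidth at least $c_{H'}t$ can be contracted to $\Gamma_t$. Here $c_{H'}$ is a constant, and $\Gamma_t$ is the triangulated $t\times t$ grid with one corner joined to all boundary nodes.

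The remainders in the first result exclude a large grid with a universal node as a minor, so the second result applies to them and their minors. Suppose such a minor is covered by $p$ balls of radius $r\ge1$, and one of its components contracts to $\Gamma_t$ with $t>2r+2$. Then $\Gamma_t$ is also covered by $p$ balls of radius $r$. Each ball contains at most $(2r+1)^2$ of the $(t-2r-2)^2$ nodes farther than $r$ from the boundary. Hence $t=O(r\sqrt p)$, and the minor has treewidth $O(r\sqrt p)$.

**Lemma 6.** *For every $D\subseteq V$ there is a set $A$ of at most $\mu$ nodes with the following property. Let $W,S\subseteq V\setminus A$, and for each $v\in W$ let $P_v$ be a path from $v$ to $S$ in $G-A$. Then some union $X$ of $O(\sqrt{|S|}\log n)$ of these paths leaves at most $|D|/2$ nodes of $D$ in each component of $G[W]-X$.*

**Proof.** In Grohe's decomposition, choose a bag $\beta$ such that each component of $G-\beta$ contains at most $|D|/2$ nodes of $D$. Let $G_\beta$ be its torso and $A$ its deleted set. The neighbours of a component of $G-\beta$ form a clique in $G_\beta$, so at most $\sigma+1$ of them lie outside $A$. If $W\cap\beta=\emptyset$, take $X=\emptyset$.

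For $v\in W\cap\beta$, the nodes of $P_v$ in $\beta$ form a path $P'_v$ in $G_\beta-A$. It ends in $S$ or at a neighbour of a component of $G-\beta$ that meets $S$. Thus these paths have only $O(|S|)$ different last nodes.

Give the paths $P'_v$ independent uniform priorities in $[0,1]$. Let each of their nodes be *owned* by the path of highest priority through it. Starting at any such node, repeatedly take one step along the owner of the current node, until that owner ends. The priority of the owner never decreases, so the walk terminates.

Reveal each priority when the walk first meets the corresponding path, and reveal the others afterwards. The revealed values form an independent uniform sequence of length at most $n$, and every owner followed is a record of this sequence. The number $\xi$ of records satisfies

$$\mathbb E[2^\xi]\le\prod_{i=1}^n(1+1/i)=n+1.$$

By Markov's inequality and a union bound over the starting nodes, there are priorities for which every walk follows at most $2\log_2(n+1)$ owners. Fix them.

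In the subgraph of $G_\beta-A$ induced by the paths, contract each maximal subpath of a path that consists of nodes it owns. The resulting minor is covered by $O(|S|)$ balls of radius $O(\log n)$, so it has treewidth $O(\sqrt{|S|}\log n)$. Undoing the contractions gives a tree decomposition of $G_\beta[W\cap\beta]$ in which every bag is covered by $O(\sqrt{|S|}\log n)$ paths.

Assign each node of $D\cap W\cap\beta$ to a bag containing it. For each component $K$ of $G-\beta$, assign $D\cap W\cap K$ to a bag containing all neighbours of $K$ in $W\cap\beta$. Such a bag exists because these neighbours form a clique. Choose a bag whose removal from the decomposition tree leaves at most $|D|/2$ assigned nodes in each branch. Let $X$ be the union of the paths $P_v$ that cover it.

A component of $G[W]-X$ that misses $\beta$ lies in one component of $G-\beta$. For any other component, its nodes in $\beta$ are connected in the torso and avoid the chosen bag, so they occur in only one branch. Every $K$ that this component meets has a neighbour among those nodes. Hence all its nodes of $D$ are assigned to that branch. □

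### 4.3. Admissible splits

Fix $0<\varepsilon\le1$ and a sufficiently large constant $\kappa$ depending on $H$. Put

$$j_1=\lceil\log_{8/7}n\rceil,\qquad j_2=\lceil\log_{3/2}n\rceil,\qquad m=\lceil(\kappa\Lambda^7/\varepsilon)^4\rceil.$$

Let $I$ have $k\ge2$ terminals. We generate *candidate partitions* of $D$ by trying every set $A$ of at most $\mu$ nodes, all numbers $0\le\theta\le\rho$, and every set of at most $m$ stretches of $G-A$. Below, *cost distance* means distance in $G-A$ with respect to $c$, and ties are broken in a fixed way.

**Ball growing.** This step follows Awerbuch (1985). Form the graph on $D\setminus A$ that joins terminals at cost distance at most $\rho$, and set $U=\emptyset$. While terminals remain in this graph and $|U|<k/8$, pick a remaining terminal $z$. Let $N_j$ be the ball of radius $j$ around $z$ in the remaining graph, and take the least $j$ with $|N_{j+1}|\le2|N_j|$. Note that $j\le\Lambda$.

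- If $|N_j|\ge k/8$, replace $U$ by $N_j$ and stop. We then say that $U$ *has centre* $z$.
- Otherwise add $N_j$ to $U$ and delete $N_{j+1}$ from the graph.

Let $W$ be the set of nodes of $G-A$ at cost distance at most $\theta$ from $U$.

If $U$ has no centre, then $|U|<k/4$ and fewer than $k/2$ terminals were deleted. These include all terminals in $W$. Whether or not there is a centre, at most $7k/8$ terminals lie outside $W\cup A$, because either $|U|\ge k/8$ or all of $D\setminus A$ was deleted.

**Grouping.** Let $X_0$ be the union of $A$ and the chosen stretches. Divide $V$ into groups: the single nodes of $X_0$, the components of $G[W]-X_0$, and the set $V\setminus(W\cup X_0)$. Discard the choice if a group has more than $7k/8$ terminals.

If some group has at least $k/8$ terminals, take it as $V_1$. Otherwise collect groups into $V_1$ until it has at least $k/8$ terminals. With $V_2=V\setminus V_1$, the candidate partition is $(D\cap V_1,D\cap V_2)$. Each part has at most $7k/8$ terminals.

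For each $A$, the choice of $\rho$ gives only $O(n^2)$ different graphs, and $\theta$ then gives at most $n+1$ different sets $W$. There are therefore $2^{O(m\Lambda)}$ candidate partitions. When $k\le1$, every partition is a candidate. A split is *admissible* if it uses a candidate partition and adds at most $m+\mu$ portals.

The following lemma is the main step of the proof.

**Lemma 7.** *Suppose $I$ has a feasible design, at least two terminals, and at most $1+(j_1+j_2)(m+\mu)$ portals. Then some admissible split satisfies*

$$\mathrm{opt}(I_1)+\mathrm{opt}(I_2)\le\Big(1+\frac{\varepsilon}{2j_1}\Big)\mathrm{opt}(I).$$

**Proof.** Let $Y=\langle R,T\rangle$ be a normal optimal design with levels $\lambda$, and fix a number $C>\mathrm{opt}(I)$. Take $A$ from Lemma 6 and set

$$\delta_0=2C/m,\qquad\rho=m^{1/4}\delta_0,\qquad\delta=(\Lambda+1)\rho.$$

*Pieces.* The *weight* of a node is the cost of its incident edges in $T$, plus its relay cost if it is in $R$. The total weight is at most $2C$. Root the forest formed by $T$ on the nodes of finite level. Repeatedly select a deepest node whose remaining subtree has weight more than $\delta_0$, and remove that subtree. At most $m$ nodes are selected.

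Let $B'$ consist of $B$, the selected nodes, and the nodes of $A$ of finite level. Put $a'=\lambda$ on $B'$. Then $|B'|=O(m\Lambda)$. The components of the forest after deleting $B'$ are the *pieces*. Each lies in $G-A$ and has weight at most $\delta_0$. A *gate* is a node of a piece that is adjacent in $T$ to $B'$.

For a piece $J$, let $Y_J$ consist of its relays and all edges of $T$ incident to it. This design costs at most $\delta_0$ and is a shield for $J$. Indeed, tight edges lead from every node of $J$ to a relay of $J$ or to $B'$, so levels on $J$ are preserved. A core path from a relay of $J$ to a strong portal then stays in the core of $Y_J$ up to its first node in $B'$, and that node is strong.

*Cells.* Give each non-relay node of a piece a tight parent edge. The parent edges inside pieces divide them into subtrees, which we call *cells*. The root of a cell is a relay or a gate. The design of a cell consists of the parent edges of its nodes, together with its root if that is a relay. It costs at most the weight of the cell and gives each node $x$ of the cell level at most $\lambda(x)$. It need not be anchored.

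*Choosing $W$.* Run the ball growing with $\rho$. Call a piece *crossed* if it has nodes both inside and outside $W$. On one piece, the cost distance from $U$ is infinite throughout or varies by at most $\delta_0$. For uniform $\theta\in[0,\rho]$, a piece is therefore crossed with probability at most $m^{-1/4}$. Fix $\theta$ so that the crossed pieces have total weight at most $2Cm^{-1/4}$.

If $U$ has no centre, choose no stretches. Every group then has at most $7k/8$ terminals, and we go directly to the last step of the proof. Otherwise let $z$ be the centre. Every node of $W$ is within cost distance $\delta$ of $z$.

*Marking.* A piece or cell *undercuts* a stretch if they share a node $x$ such that $\lambda(x)$ is smaller than the label of $x$.

Suppose the pieces undercutting a stretch have total weight more than $\delta_0$. A piece drawn with probability proportional to weight then undercuts it with probability more than $1/m$. There are only $2^{O(\Lambda)}$ stretches, so by a union bound we can *mark* $O(m\Lambda)$ pieces such that each of these stretches is undercut by a marked piece. Mark $O(m\Lambda)$ cells in the same way. We obtain:

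**(M)** If no marked piece undercuts a stretch, the pieces that undercut it have total weight at most $\delta_0$. The same holds for cells.

Let $S_0$ consist of $z$, the roots of the marked cells, and the gates of the marked pieces. After contracting the marked pieces, the edges of $T$ between them and $B'$ form a forest. Hence $|S_0|=O(m\Lambda)$. Let $S_1$ consist of $S_0$ and all relays in marked pieces. This set may be large.

All these nodes have finite level, including the terminal $z$. Use their levels as starting values, and let $F^0$ and $F^1$ be the functions $F_\delta$ for $S_0$ and $S_1$. Following a cell from its root shows that

$$F^0\le\lambda\ \text{ on marked cells},\qquad F^1\le\lambda\ \text{ on marked pieces}.\tag{3}$$

*Joining $W$ to $S_0$.* Call a stretch *cheap* if it has a shield of cost at most $(\Lambda+4)\delta$. We show in three stages that every $v\in W$ is joined to $S_0$ by a walk in $G-A$ covered by $O(\Lambda^2)$ cheap stretches.

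**(a) From $v$ to $S_1$.** Since $z\in S_1$, we have $F^1(v)<\infty$. Apply Lemma 5 with $S_1$. For one of the resulting stretches, take the edges of the run given by Lemma 5(ii). If this run starts in a piece $J$, add $Y_J$; otherwise it starts at a portal. This design is anchored. In it, every node of the stretch with label at most $\Delta$ has level at most its label.

By (3) and Lemma 5(i), no marked piece undercuts the stretch. Add $Y_{J'}$ for each piece $J'$ that does undercut it. The result is a shield, and by (M) it costs at most $(\Lambda+2)\delta+2\delta_0$. So these stretches are cheap.

If the walk starts in $S_0$, we are done. Otherwise it starts at a relay $r$ of a marked piece $J$.

**(b) From $r$ along a chain of relays.** We first show that, for some gate $g$ of $J$ with $\lambda(g)\le\Delta/2$, the standard route from $(g,\lambda(g))$ to $(r,0)$ exists and costs at most $2\delta_0$.

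Since $Y$ is anchored, there is a core path inside $J$ from a gate $g$ to $r$. As $T$ is a forest, this path meets each cell in at most one subpath. If it meets cells whose roots are not relays, replace $g$ by the root of the last such cell and ignore the earlier cells. The new $g$ is again a gate of level at most $\Delta/2$.

Traverse the remaining cells in order. In each cell rooted at a relay, go up to the relay, reset there, and go down to the node where the path leaves the cell. In a first cell without a relay, only go down. Stop after resetting at $r$. The route leaves each cell in a state $(u,\lambda(u))$. After crossing the next core edge $uu'$, it reaches the next relay with value $\lambda(u)+l_{uu'}+\lambda(u')\le\Delta$. If the first cell has a relay, it is reached with value $2\lambda(g)\le\Delta$. Each edge is used at most twice and each relay once, so the cost is at most $2\delta_0$.

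Now consider the standard route with its labels. Let $x$ be the last node along it whose label exceeds $F^0(x)$, if there is one. Take the route stretch after $x$, or the whole route if there is no such $x$. This stretch contains $r$, whose label is $0$.

Let $Z$ be the union of $Y_J$ and the design of the whole route. The route lies in the core of $Z$ by (C1), and $g$ is in the core of $Y_J$, so $Z$ is anchored. On the stretch, its levels are at most the labels, which are at most $\Delta/2$.

By (3), no marked cell undercuts the stretch. Add to $Z$ the designs of the cells that do, at cost at most $\delta_0$ by (M). This gives the levels required of a shield. To check anchoring, let such a cell have a relay as its root and undercut the stretch at $y$. The path from the relay to $y$ has length $\lambda(y)<\Delta/2$, so it lies in the new core by (C1). The node $y$ was already in the core of the anchored design $Z$. Hence the enlarged design is anchored. It costs at most $4\delta_0$, and the stretch is cheap.

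If $x$ does not exist, we have reached $g\in S_0$.

**(c) From $x$ to $S_0$.** Otherwise $F^0(x)<\Delta/2$. Apply Lemma 5 to $x$ with $S_0$. Every node $y$ of a resulting stretch has label at most $\min\{F^0(y),\Delta/2\}$. For each stretch, take its run and the design of the piece containing the start of the run, if any, as in (a). This design is anchored and contains the stretch in its core. By (3), no marked cell undercuts the stretch. Adding the undercutting cells as in (b) gives a shield of cost at most $(\Lambda+2)\delta+2\delta_0$. This completes the walk from $v$ to $S_0$.

*The separator.* Choose a path $P_v$ inside each walk and apply Lemma 6 with $S=S_0$. Select all stretches of the walks whose paths are used in the separator. Their number is

$$O(\sqrt{m\Lambda}\cdot\Lambda\cdot\Lambda^2)=O(\sqrt m\,\Lambda^4),$$

which is at most $m$ for large $\kappa$. Each component of $G[W]-X_0$ has at most $k/2$ terminals, so every group has at most $7k/8$.

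*The split.* In both cases we have a candidate partition, given by sets $V_1,V_2$. Let $X$ be the union of $X_0$, $B'$ and the crossed pieces. An edge of $T$ that joins different groups and has no end in $X_0\cup B'$ lies in a piece and has exactly one end in $W$. That piece is crossed. Thus $X$ contains an end of every edge of $T$ between $V_1$ and $V_2$.

Nodes of $A$ are portals or have infinite level. So the shields of the selected stretches and of the crossed pieces together shield $X$. Their total cost is at most

$$O(\sqrt m\,\Lambda^4)(\Lambda+4)\delta+2Cm^{-1/4}=O(\Lambda^6m^{-1/4})\,C.$$

Since $j_1=O(\Lambda)$, this is at most $\varepsilon C/(4j_1)$ for large $\kappa$. Lemma 4 gives an admissible split with

$$\mathrm{opt}(I_1)+\mathrm{opt}(I_2)\le\mathrm{opt}(I)+\frac{\varepsilon C}{2j_1}.$$

There are finitely many splits, so the lemma follows by letting $C$ decrease to $\mathrm{opt}(I)$. □

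### 4.4. The algorithm

Call a design *small* if it has at most two edges and each of its relays is a portal or an end of one of these edges. The procedure $\mathrm{Solve}(I,j)$ returns the cheapest of the following designs, or reports failure if there is none:

1. the small designs that are feasible for $I$;
2. if $j>0$, the designs $\mathrm{Solve}(I_1,j-1)\cup\mathrm{Solve}(I_2,j-1)$, over all admissible splits for which both calls succeed.

The algorithm returns $\mathrm{Solve}(I_0,j_1+j_2)$. Pieces, marks, shields and tree decompositions occur only in its analysis.

**Theorem 1.** *Fix a graph $H$. Given $0<\varepsilon\le1$ and an NDR-S instance on an undirected $H$-minor-free network with integer lengths and reach, the algorithm finds a solution of cost at most $1+\varepsilon$ times the optimum. It is deterministic and runs in time*

$$2^{O(\varepsilon^{-4}\log^{31}(nd_{max}))}$$

*times a polynomial in the input size.*

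**Proof.** By Lemmas 1 and 3, any returned design is a solution. Every subproblem in the recursion satisfies the portal bound of Lemma 7.

First let $I$ have at most one terminal. We show by induction on $j$ that $\mathrm{Solve}(I,j)$ costs no more than any feasible design with at most $2(3/2)^j$ edges. By Lemma 2, we may take this design to be normal. If it has at most two edges, it is small, because an isolated relay of an anchored design is a portal.

Otherwise let it have $t\ge3$ edges, and let $v$ be a centroid of its largest tree. Each branch at $v$ has at most $(t+1)/2\le2t/3$ edges, and each other tree has at most $t/2$. These can be grouped into two sides with at most $2t/3$ edges each. Apply Lemma 4 with $B'=B\cup\{v\}$, $X=\{v\}$ and the empty shield. This gives an admissible split at no extra cost, and induction applies to both sides. A forest has fewer than $n$ edges, so $\mathrm{Solve}(I,j)$ is optimal when $j\ge j_2$.

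For subproblems with at least two terminals, follow the splits of Lemma 7. Each reduces the number of terminals to at most $7/8$ of its value, so at most one terminal remains after $j_1$ levels. The approximation ratio is at most

$$\Big(1+\frac{\varepsilon}{2j_1}\Big)^{j_1}\le e^{\varepsilon/2}\le1+\varepsilon.$$

Each subproblem has $O(m\Lambda)$ portals. The choices of portals, offsets, requests, portal partitions and candidate partitions give $2^{O(m\Lambda^2)}$ admissible splits. The same bound holds for the number of small designs. The depth is $O(\Lambda)$, so the time is $2^{O(m\Lambda^3)}$ times a polynomial, where $m=O(\Lambda^{28}/\varepsilon^4)$. □

Lengths of unrestricted size can be handled with a very small excess in reach.

**Corollary 1.** *On undirected $H$-minor-free networks with arbitrary nonnegative rational lengths, and for $0<\varepsilon,\eta\le1$, one can find a solution for reach $(1+\eta)d_{max}$ that costs at most $1+\varepsilon$ times the optimum for reach $d_{max}$. The time bound is that of Theorem 1 with $n/\eta$ in place of $d_{max}$.*

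**Proof.** Use the lengths $\lfloor nl_e/(\eta d_{max})\rfloor$ and the reach $\lfloor n/\eta\rfloor$. Every original path-segment remains one. Every new path-segment has original length at most $(1+\eta)d_{max}$. □

Several classical problems are special cases of relay design, as Yıldız et al. (2018) observe.

**Corollary 2.** *Under the assumptions of Theorem 1, the same guarantee and time bound hold for the length-constrained Steiner tree problem with the length bound respected exactly, the node-weighted Steiner tree problem, and the regenerator location problem of Chen et al. (2010) with node costs.*

**Proof.** For the first problem, make every relay cost more than $2c(E)$. For the second, use free edges, unit lengths, unit reach and free relays at the terminals. In the third, edges are free and all node pairs must communicate. If the empty relay set is not feasible, a relay set containing $s$ is feasible exactly when it serves all nodes from $s$. We try every node as $s$ and add its relay cost. □

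## 5. Two sources and directed networks

The tree property fails for several sources and for directed networks. In both cases routes can cross and share edges without being able to replace each other. This is enough to rule out an approximation scheme.

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that each of the following problems is NP-hard to approximate within $1+\varepsilon_0$, even on planar networks with polynomially bounded integer lengths and reach:*

*(i) NDR in which the OD pairs have only two different origins;*

*(ii) DNDR with one OD pair, where the route may repeat arcs.*

**Proof.** We reduce from vertex cover in cubic graphs, which is APX-hard (Alimonti and Kann, 2000). Let the cubic graph have $\nu$ vertices and a minimum cover of size $\tau$. Then $\nu/2\le\tau\le\nu$.

Build a grid with two consecutive rows $i^+,i^-$ for each vertex $i$, and two consecutive columns $(f,i),(f,j)$ for each edge $f=ij$. Call rows and columns *lines*, and call the two lines of a vertex or edge a *couple*. Horizontal edges have length $2\nu-1$ and vertical edges have length $3\nu-1$. Every line then has length $L=(2\nu-1)(3\nu-1)$. Each line will also receive an attachment edge at each end.

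Expand the crossing of row $i^+$ and column $(f,i)$ into an edge of length $0$ and cost $1$ that both lines traverse. This preserves planarity. Give one horizontal edge of each row $i^-$ cost $2$. All other edges are free. A path of length at most $L$ between opposite sides of the grid must be a line.

Suppose one line is chosen from each couple, and let $S=\{i:i^+\text{ is chosen}\}$. The cost is

$$2\nu+|S|+|\{(f,i)\text{ chosen}:i\notin S\}|.$$

A choice of cost $2\nu+t$ therefore gives a cover of size at most $t$, and the least cost is $2\nu+\tau$. It remains to force such a choice.

(i) Attach a source $s_1$ to the left ends of all rows and a source $s_2$ to the top ends of all columns. Attach a terminal to the two far ends of each couple, and pair it with the corresponding source. Attachments have length $L$, the reach is $3L$, and every relay costs $7\nu$. A route without relays uses exactly two attachments and one line of its couple.

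(ii) Number the couples $1,\dots,N$, first the rows from top to bottom and then the columns from left to right. Direct the row couples alternately rightward and leftward. Since $\nu$ is even, the last one ends on the left. Direct the column couples alternately upward and downward. Expand the marked crossings so that both lines traverse the new arc in the same direction.

Add nodes $z_0,\dots,z_N$. Join $z_{j-1}$ to the starts of couple $j$ by arcs of length $2(N-j)L$, and join the ends of couple $j$ to $z_j$ by arcs of length $2jL$. The attachments of each $z_j$ are consecutive around the grid, so the network is planar. The OD pair is $(z_0,z_N)$ and the reach is $(2N+1)L$. Relays are free at the nodes $z_j$ and cost $7\nu$ elsewhere.

Consider a route that uses only free relays. If $z_i$ is the next added node that it visits after $z_{j-1}$, the two attachments alone have length $2(N-j+i)L$. Hence $i\le j$, and if $i=j$ the route follows a line of couple $j$. To reach $z_N$, it must do so for every $j$.

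In both constructions every choice of lines is feasible, so the optimum is $2\nu+\tau\le3\nu$. For $\varepsilon\le1$, a $(1+\varepsilon)$-approximate solution has no relay of cost $7\nu$. It gives a cover of size at most $\tau+\varepsilon(2\nu+\tau)\le(1+5\varepsilon)\tau$. □

## 6. Conclusion

We have shown that the tree structure of single-source relay designs leads to an approximation scheme on every class of undirected networks with an excluded minor. The scheme chooses edges and relays together, allows arbitrary nonnegative costs and respects the reach exactly. It takes quasi-polynomial time for integer lengths and a quasi-polynomially bounded reach. A second source, or directions on the links, makes the problem APX-hard even on planar networks.

The result concerns approximability, and the running time is far too large for computation. We leave open whether a polynomial-time scheme exists, and whether the dependence on $\log d_{max}$ in the exponent can be removed without relaxing the reach.
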